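\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hr}{\hat{\rho}}
\newcommand{\hs}{\hat{\sigma}}
\newcommand{\tD}{\widetilde{\Delta}}

\begin{document}

\title{\textbf{Sufficiency of quantum channels and R\'enyi information measures from the maximum principle}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum channel is sufficient for two operators if a second channel undoes its action on both. Datta and Wilde characterized this property, in finite dimensions and for positive definite inputs and outputs, by two R\'enyi generalizations $\Delta_\alpha$ and $\tD_\alpha$ of the relative entropy difference. Sufficiency makes both vanish at every order. Conversely, $\Delta_\alpha$ for $\alpha\in(0,1)\cup(1,2)$ and $\tD_\alpha$ for $\alpha\in(1/2,1)\cup(1,\infty)$ are non-negative, and the vanishing of any one of them implies sufficiency. We give a short proof of this theorem under the same hypotheses. Every one of these conditions turns out to say that a single analytic matrix function is constant. The tools are Stinespring's dilation, H\"older's inequality, and the maximum modulus principle. No concavity theorem, integral representation, or structure theorem is used, and the data-processing inequality and Petz's equality theorem are proved along the way.
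\end{abstract}

\section{Introduction}

Sufficient statistics and Markov chains both describe a loss of data that can be undone. A statistic is sufficient for two probability distributions if one stochastic map regenerates both from it. Three random variables form a Markov chain if the first can be regenerated from the second without consulting the third. An information measure detects each property: the relative entropy difference in the first case, and the conditional mutual information in the second.

The quantum version of the first notion goes back to Petz \cite{Pet86,Pet88}.

\begin{definition}[Sufficiency]
A quantum channel $\cN$ is \emph{sufficient} for positive semidefinite operators $\rho$ and $\sigma$ if some quantum channel $\cR$ satisfies $\cR(\cN(\rho))=\rho$ and $\cR(\cN(\sigma))=\sigma$.
\end{definition}

We abbreviate $\hr\equiv\cN(\rho)$ and $\hs\equiv\cN(\sigma)$. All Hilbert spaces are finite-dimensional, and unless stated otherwise we assume that
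\begin{equation}\label{P}
\cN\text{ is a channel},\qquad \Tr\rho=1,\qquad \rho,\ \sigma,\ \hr,\ \hs\text{ are positive definite}.
\tag{P}
\end{equation}
This covers the setting of the main theorem of \cite{DaW15}, where $\rho,\sigma>0$ and $\cN$ is strict, meaning that it preserves positive definiteness. With $D(\rho\Vert\sigma)\equiv\Tr\{\rho(\log\rho-\log\sigma)\}$, the relative entropy difference is
\begin{equation}
\Delta(\rho,\sigma,\cN)\equiv D(\rho\Vert\sigma)-D(\hr\Vert\hs).
\end{equation}
It is non-negative \cite{Lin75,Uhl77} and vanishes exactly when $\cN$ is sufficient \cite{Pet86,Pet88}. In that case one can recover with the Petz map
\begin{equation}
\cR^P(\omega)\equiv\sigma^{1/2}\cN^\dag\big(\hs^{-1/2}\omega\,\hs^{-1/2}\big)\sigma^{1/2}.
\end{equation}
This map is always a channel taking $\hs$ to $\sigma$: it is completely positive, $\Tr\cR^P(\omega)=\Tr\{\hs\,\hs^{-1/2}\omega\,\hs^{-1/2}\}=\Tr\omega$, and $\cN^\dag(I)=I$.

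Seshadreesan, Berta, and Wilde \cite{SBW15} proposed R\'enyi generalizations of $\Delta$. To write them down, put
\begin{equation}\label{eq:M}
M_x\equiv\sigma^{x/2}\cN^\dag\big(\hs^{-x/2}\hr^{\,x}\hs^{-x/2}\big)\sigma^{x/2},\qquad x\in\mathbb{R},
\end{equation}
so that $M_1=\cR^P(\hr)$. For $\alpha\in(0,1)\cup(1,\infty)$, they are
\begin{align}
\Delta_\alpha(\rho,\sigma,\cN)&\equiv\frac{1}{\alpha-1}\log\Tr\{\rho^\alpha M_{1-\alpha}\},\label{eq:def1}\\
\tD_\alpha(\rho,\sigma,\cN)&\equiv\frac{\alpha}{\alpha-1}\log\big\Vert\rho^{1/2}M_{(1-\alpha)/\alpha}\,\rho^{1/2}\big\Vert_\alpha,\label{eq:def2}
\end{align}
where $\Vert X\Vert_p\equiv(\Tr\{(X^\dag X)^{p/2}\})^{1/p}$ for $p>0$. We often omit the arguments. The choice
\begin{equation}\label{eq:cmi}
\rho=\rho_{ABC},\qquad\sigma=\rho_{AC}\otimes I_B,\qquad\cN=\Tr_A
\end{equation}
turns $\Delta$ into the conditional mutual information $I(A;B|C)_\rho$. It turns $\Delta_\alpha$ and $\tD_\alpha$ into the R\'enyi conditional mutual informations $I_\alpha(A;B|C)_\rho$ and $\widetilde I_\alpha(A;B|C)_\rho$ of \cite{BSW15}. A state with $I(A;B|C)_\rho=0$ is called a \emph{short quantum Markov chain} $A-C-B$ \cite{HJPW04}.

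Datta and Wilde \cite{DaW15} proved that these R\'enyi quantities also characterize sufficiency. They obtain non-negativity from Epstein's concavity theorem \cite{Eps73}, an average over Heisenberg--Weyl unitaries, and Choi's inequality \cite{Cho74}. They pass from vanishing to sufficiency through the equality theorem for quantum $f$-divergences \cite{HMPB11}, and back through the Mosonyi--Petz structure theorem \cite{MP04}.

Complex interpolation, which Beigi \cite{Bei13} had applied to the sandwiched R\'enyi relative entropy, soon gave another route to part of the theorem. Wilde \cite{Wil15}, Dupuis and Wilde \cite{DuW16}, and Junge \textit{et al.}\ \cite{JRSWW18} bounded the R\'enyi differences from below by recovery errors when $\alpha<1$, using the three-lines theorem for Schatten norms or Hirschman's refinement of it. More recently, Yang \cite{Yan26} expressed $\Delta$ itself as a Poisson integral of non-negative terms over the boundary of a strip.

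\section{Summary of results}

We show that the whole theorem of Datta and Wilde follows from the maximum principle. Under \eqref{P}, we prove the following (Theorem~\ref{thm:main}):
\begin{enumerate}
\item If $\cN$ is sufficient for $\rho$ and $\sigma$, then $\Delta_\alpha=\tD_\alpha=0$ for all $\alpha\in(0,1)\cup(1,\infty)$.
\item For each $\alpha\in(0,1)\cup(1,2)$, $\Delta_\alpha\geq0$, and equality implies sufficiency.
\item For each $\alpha\in(1/2,1)\cup(1,\infty)$, $\tD_\alpha\geq0$, and equality implies sufficiency.
\end{enumerate}
The proof uses one matrix function $G$, which has Hilbert--Schmidt norm one on the boundary of a strip. If a R\'enyi difference in the above ranges vanishes, then $\Vert G\Vert_2$ attains its maximum at an interior point. If $\cN$ is sufficient, then it attains its maximum at a boundary point with zero slope. Either way $G$ is constant, and then $M_x=\rho^x$ for all $x$, from which everything can be read off. The complete argument occupies Sections~\ref{sec:prelim} and~\ref{sec:main}. Section~\ref{sec:further}, which it does not need, derives the min- and max- statements and the trace inequalities of \cite{DaW15}.

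Several ingredients come from earlier work. Up to parametrization and inserted unitaries, $G$ is the family used in \cite[Theorem~6]{DuW16}, a variant of the one in \cite{Wil15}. Its constancy is a form of Petz's cocycle condition \cite{Pet86,Pet88}. Jen\v{c}ov\'a \cite[Lemma~2]{Jen17} used the maximum modulus principle to propagate equality across a strip. The comparison of $\tD_\alpha$ with $\Delta_{2-1/\alpha}$ appears for $\alpha>1$ in the appendix of \cite{DaW15}, and \cite{DuW16} compares the orders $\alpha$ and $2-\alpha$ for swiveled quantities. The closest precedent for our boundary step is \cite{Yan26}. Up to rescaling and conjugation, it contains the scalar function $\langle G(0),G(z)\rangle$, its derivative at zero, and the expansion of a squared distance that we also use.

Our contribution is the simplification. Where \cite{Yan26} differentiates a Poisson integral at the boundary, we inspect one Taylor coefficient. Where \cite{Wil15,JRSWW18} interpolate between Schatten classes, we stay in one Hilbert space. The same lemma then gives both directions of the theorem, and Cauchy--Schwarz and H\"older reduce the four ranges of $\alpha$ to one. We do not obtain the quantitative recovery bounds of those papers.

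\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, and $X^z\equiv e^{z\log X}$ for $X>0$. The Hilbert--Schmidt inner product is $\langle X,Y\rangle\equiv\Tr\{X^\dag Y\}$. All inner products are linear in the second argument. A channel is a completely positive trace-preserving map. Besides elementary complex analysis, we use two standard facts.
\begin{itemize}
\item \emph{Stinespring's dilation} \cite{Sti55}: there is an isometry $U$ with $\cN(X)=\Tr_E\{UXU^\dag\}$, or equivalently $\cN^\dag(Y)=U^\dag(Y\otimes I_E)U$.
\item \emph{H\"older's inequality} \cite[Section~IV.2]{Bha97}: $\Vert XY\Vert_r\leq\Vert X\Vert_p\Vert Y\Vert_q$ whenever $p,q,r\geq1$ and $1/r=1/p+1/q$.
\end{itemize}

\subsection{The maximum principle on a strip}

Let $S\equiv\{z\in\mathbb{C}:0\leq\re z\leq1\}$. The next lemma is classical function theory, and its second part is a version of Hopf's boundary lemma. We include the proof.

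\begin{lemma}\label{lem:max}
Let $G$ be an entire function with values in a finite-dimensional Hilbert space. Suppose that $G$ is bounded on $S$ and that $\Vert G\Vert\leq1$ on the boundary of $S$.
\begin{enumerate}
\item[(a)] We have $\Vert G\Vert\leq1$ on $S$. If equality holds at an interior point, then $G$ is constant.
\item[(b)] Suppose that $\Vert G(0)\Vert=1$. Then $\re\langle G(0),G'(0)\rangle\leq0$. If $\langle G(0),G'(0)\rangle=0$, then $G$ is constant.
\end{enumerate}
\end{lemma}

\begin{proof}
For a unit vector $v$, let $f(z)\equiv\langle v,G(z)\rangle$. For $\varepsilon>0$, the function $f(z)/(1+\varepsilon z)$ has modulus at most one on the boundary of $S$ and tends to zero at infinity in $S$. By the maximum modulus principle on tall rectangles, it has modulus at most one on $S$. Letting $\varepsilon\to0$ gives $|f|\leq1$ on $S$. Since $v$ is arbitrary, $\Vert G\Vert\leq1$ on $S$.

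To prove that $G$ is constant, it is enough to find $v$ for which $f$ is identically one. Indeed, then $\Vert G(z)-v\Vert^2=\Vert G(z)\Vert^2-1\leq0$ on $S$, so $G=v$ on $S$ and hence on $\mathbb{C}$.

(a) If $\Vert G(z_0)\Vert=1$ at an interior point, take $v=G(z_0)$. Then $|f|$ has an interior maximum, so $f$ is identically equal to $f(z_0)=1$.

(b) Take $v=G(0)$. Since $f(0)=1$ and $\re f\leq1$ on $[0,1]$, we have $\re f'(0)\leq0$. Suppose that $f'(0)=0$ but $f$ is not constant. Then $f(z)=1+cz^k+O(z^{k+1})$ with $c\neq0$ and $k\geq2$. The $k$ solutions of $w^k=\bar c$ sum to zero, so one of them has $\re w\geq0$. For small $\varepsilon>0$, the point $\varepsilon w$ lies in $S$ and
\[
\re f(\varepsilon w)=1+|c|^2\varepsilon^k+O(\varepsilon^{k+1})>1,
\]
which is a contradiction.
\end{proof}

\subsection{Norm inequalities}

From now on, $G$ denotes the function
\begin{equation}\label{eq:G}
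G(z)\equiv(K_z\otimes I_E)\,U L_z,\qquad K_z\equiv\hr^{\,z/2}\hs^{-z/2},\qquad L_z\equiv\sigma^{z/2}\rho^{(1-z)/2}.
\end{equation}
Its entries are finite linear combinations of exponentials $e^{\lambda z}$ with $\lambda$ real, so it is entire and bounded on $S$. For real $x$,
\begin{equation}\label{eq:GG}
G(x)^\dag G(x)=\rho^{(1-x)/2}M_x\,\rho^{(1-x)/2}.
\end{equation}
Since $\Vert Y^\dag Y\Vert_\alpha=\Vert Y\Vert_{2\alpha}^2$, the definitions \eqref{eq:def1} and \eqref{eq:def2} become, for $0<|x|<1$,
\begin{equation}\label{eq:norms}
\Delta_{1-x}=-\frac2x\log\Vert G(x)\Vert_2,\qquad
\tD_{1/(1+x)}=-\frac2x\log\big\Vert G(x)\rho^{x/2}\big\Vert_{2/(1+x)}.
\end{equation}

\begin{lemma}\label{lem:G}
Under \eqref{P}, the following hold:
\begin{enumerate}
\item[(a)] $\Vert G(z)\Vert_2=1$ on the boundary of $S$.
\item[(b)] $\langle G(-x),G(x)\rangle=1$ for all real $x$.
\item[(c)] $\langle G(0),G'(0)\rangle=-\frac12\Delta(\rho,\sigma,\cN)$.
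\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\re z=0$, then $K_z$ is unitary, so $\Vert G(z)\Vert_2^2=\Vert L_z\Vert_2^2=\Tr\rho=1$. If $\re z=1$, then $L_zL_z^\dag=\sigma$, so
\[
\Vert G(z)\Vert_2^2=\Tr\{K_z\,\cN(L_zL_z^\dag)K_z^\dag\}=\Tr\{K_z\hs K_z^\dag\}=\Tr\hr=1.
\]
(b) We have $K_{-x}^\dag K_x=I$, $U^\dag U=I$, and $L_{-x}^\dag L_x=\rho$. Hence $G(-x)^\dag G(x)=\rho$.

(c) We have $G(0)=U\rho^{1/2}$, and the product rule gives
\[
2G'(0)=\big[(\log\hr-\log\hs)\otimes I_E\big]U\rho^{1/2}+U(\log\sigma-\log\rho)\rho^{1/2}.
\]
The inner products of $G(0)$ with these two terms are $D(\hr\Vert\hs)$ and $-D(\rho\Vert\sigma)$.
\end{proof}

Thus Lemma~\ref{lem:max} applies to $G$ with the Hilbert--Schmidt norm.

\begin{proposition}\label{prop:chain}
Under \eqref{P}, for every $x\in(0,1)$,
\begin{equation}\label{eq:chain}
\tD_{1/(1-x)}\geq\Delta_{1+x}\geq\Delta_{1-x}\geq0
\qquad\text{and}\qquad
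\tD_{1/(1+x)}\geq\Delta_{1-x}.
\end{equation}
If any of these four quantities vanishes, then $G$ is constant.
\end{proposition}

\begin{proof}
By \eqref{eq:norms}, the four inequalities are, in order,
\begin{gather*}
\Vert G(-x)\rho^{-x/2}\Vert_{2/(1-x)}\geq\Vert G(-x)\Vert_2\geq\frac{1}{\Vert G(x)\Vert_2}\geq1,\\
\Vert G(x)\rho^{x/2}\Vert_{2/(1+x)}\leq\Vert G(x)\Vert_2 .
\end{gather*}
The first and the last are H\"older's inequality with the factor $\rho^{x/2}$, for which $\Vert\rho^{x/2}\Vert_{2/x}=1$. The second is the Cauchy--Schwarz inequality applied to Lemma~\ref{lem:G}(b). The third is Lemma~\ref{lem:max}(a). If one of the four quantities vanishes, then so does $\Delta_{1-x}$. This means $\Vert G(x)\Vert_2=1$, and $G$ is constant by Lemma~\ref{lem:max}(a).
\end{proof}

\section{Sufficiency of quantum channels and R\'enyi relative entropy differences}\label{sec:main}

It remains to show that $G$ is constant exactly when $\cN$ is sufficient. The argument also proves the data-processing inequality and Petz's theorem for triples satisfying \eqref{P}.

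\begin{proposition}\label{prop:petz}
Under \eqref{P}, $\Delta(\rho,\sigma,\cN)\geq0$, and the following are equivalent:
\begin{enumerate}
\item[(i)] $G$ is constant.
\item[(ii)] $M_x=\rho^x$ for all real $x$.
\item[(iii)] $\cN$ is sufficient for $\rho$ and $\sigma$.
\item[(iv)] $\Delta(\rho,\sigma,\cN)=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Lemmas~\ref{lem:max}(b) and~\ref{lem:G}(c) give both $\Delta\geq0$ and (iv)$\Rightarrow$(i).

(i)$\Rightarrow$(ii). The left side of \eqref{eq:GG} equals $G(0)^\dag G(0)=\rho$. Solve for $M_x$.

(ii)$\Rightarrow$(iii). At $x=1$ we get $\cR^P(\hr)=\rho$, and $\cR^P(\hs)=\sigma$ always holds.

(iii)$\Rightarrow$(iv). Let $\cR$ be any recovery channel. The triple $(\hr,\hs,\cR)$ also satisfies \eqref{P}, and $\Delta(\rho,\sigma,\cN)+\Delta(\hr,\hs,\cR)=0$. Both terms are non-negative, so both vanish.
\end{proof}

\begin{theorem}[Datta and Wilde \cite{DaW15}]\label{thm:main}
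Let $\rho$ be a positive definite density operator, let $\sigma$ be positive definite, and let $\cN$ be a strict channel, all in finite dimensions.
\begin{enumerate}
\item If $\cN$ is sufficient for $\rho$ and $\sigma$, then $\Delta_\alpha=\tD_\alpha=0$ for all $\alpha\in(0,1)\cup(1,\infty)$.
\item We have $\Delta_\alpha\geq0$ for $\alpha\in(0,1)\cup(1,2)$ and $\tD_\alpha\geq0$ for $\alpha\in(1/2,1)\cup(1,\infty)$. If any one of these quantities vanishes, then $\cN$ is sufficient for $\rho$ and $\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\cN$ is sufficient, then $M_x=\rho^x$ for all real $x$ by Proposition~\ref{prop:petz}. The arguments of the logarithms in \eqref{eq:def1} and \eqref{eq:def2} are then $\Tr\rho=1$ and $\Vert\rho^{1/\alpha}\Vert_\alpha=1$. This proves the first part.

As $x$ runs through $(0,1)$, the orders $1-x$, $1+x$, $1/(1+x)$, and $1/(1-x)$ run through $(0,1)$, $(1,2)$, $(1/2,1)$, and $(1,\infty)$. So Proposition~\ref{prop:chain} gives non-negativity, and shows that vanishing makes $G$ constant. By Proposition~\ref{prop:petz}, $\cN$ is then sufficient.
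\end{proof}

For the choice \eqref{eq:cmi}, Proposition~\ref{prop:petz} identifies sufficiency with $I(A;B|C)_\rho=0$. Theorem~\ref{thm:main} therefore specializes as follows.

\begin{corollary}
Let $\rho_{ABC}$ be a positive definite state. If it is a short quantum Markov chain $A-C-B$, then $I_\alpha(A;B|C)_\rho=\widetilde I_\alpha(A;B|C)_\rho=0$ for all $\alpha\in(0,1)\cup(1,\infty)$. Conversely, it is such a chain if $I_\alpha(A;B|C)_\rho=0$ for one $\alpha\in(0,1)\cup(1,2)$, or if $\widetilde I_\alpha(A;B|C)_\rho=0$ for one $\alpha\in(1/2,1)\cup(1,\infty)$.
\end{corollary}

The direct-sum descriptions of sufficient channels \cite{MP04} and of Markov chains \cite{HJPW04} can be appended to these statements, as in \cite{DaW15}. We neither use nor reprove them.

\section{Min- and max-information measures and trace inequalities}\label{sec:further}

\subsection{Min- and max- relative entropy differences}

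Following \cite{DaW15}, compare $\rho$ with the recovered state $M_1=\cR^P(\hr)$ through
\[
\Delta_{\min}\equiv-\log\big\Vert\rho^{1/2}M_1^{1/2}\big\Vert_1^2,\qquad
\Delta_{\max}\equiv\log\min\{\lambda:\rho\leq\lambda M_1\}.
\]

\begin{corollary}
Under \eqref{P}, $\Delta_{\min}$ and $\Delta_{\max}$ are non-negative, and each vanishes if and only if $\cN$ is sufficient for $\rho$ and $\sigma$.
\end{corollary}

\begin{proof}
The fidelity of two states is at most one, with equality exactly when they coincide. Taking traces in $\rho\leq\lambda M_1$ gives $\lambda\geq1$, and $\lambda=1$ is feasible exactly when $M_1=\rho$. Finally, $M_1=\rho$ implies sufficiency by definition, and the converse holds by Proposition~\ref{prop:petz}.
\end{proof}

\subsection{Trace inequalities}

Datta and Wilde used the following inequalities to answer questions of Ruskai and Zhang. In \cite{DaW15} they are the starting point of the proof. Here they are a by-product.

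\begin{corollary}\label{cor:trace}
Under \eqref{P}, $\Tr\{M_x^{1/x}\}\leq1$ for $0<|x|<1$, and
\[
\Tr\exp\big\{\log\sigma+\cN^\dag(\log\hr-\log\hs)\big\}\leq1.
\]
\end{corollary}

\begin{proof}
In $L_z$, replace $\rho$ by any positive definite state $\tau$, leaving $K_z$ unchanged. Parts (a) and (b) of Lemma~\ref{lem:G} hold with the same proof. As in Proposition~\ref{prop:chain}, it follows that $\Vert G(x)\Vert_2^2=\Tr\{\tau^{1-x}M_x\}$ is at most one for $x\in(0,1)$ and at least one for $x\in(-1,0)$. Choose $\tau=M_x^{1/x}/c$, where $c=\Tr\{M_x^{1/x}\}$. Then $\Tr\{\tau^{1-x}M_x\}=c^x$, so $c\leq1$ in both cases.

For the second claim, let $H$ be the operator in the exponent. Then $M_x=I+xH+O(x^2)$, so $M_x^{1/x}\to e^H$ as $x\to0$.
\end{proof}

\begin{remark}
For $x\in(0,1)$, the inequalities $\tD_{1/(1+x)}\geq\Delta_{1-x}\geq0$ and $\Tr\{M_x^{1/x}\}\leq1$ hold for every state $\rho$, every $\sigma\geq0$, and every channel. Here powers are taken on supports and $\log0=-\infty$. Indeed, $G$ is still a finite sum of exponentials. On $\re z=0$, $K_z$ is a contraction and $\Vert L_z\Vert_2\leq1$. On $\re z=1$, we have $L_zL_z^\dag\leq\sigma$ and $K_z\hs K_z^\dag\leq\hr$. So $\Vert G\Vert_2\leq1$ on the boundary of $S$, also with any state $\tau$ in place of $\rho$ in $L_z$. The proofs of these inequalities used nothing more about $G$, and the case $M_x=0$ is trivial.
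\end{remark}

\section{Conclusion and open questions}

For positive definite inputs and outputs in finite dimensions, sufficiency of a channel is the constancy of the function $G$ in \eqref{eq:G}. The theorem of Datta and Wilde is the interior and the boundary form of the maximum principle for this function, together with two norm comparisons.

The method has two evident limits. First, it uses an isometric extension, so it does not cover maps that are merely positive, whose sufficiency is studied in \cite{vLW26}. It would be interesting to find a similarly short argument there. Second, the inequalities in \eqref{eq:chain} compare only particular pairs of orders, and do not decide whether $\Delta_\alpha$ and $\tD_\alpha$ are monotone in $\alpha$.

\end{document}
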